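\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Prob}{Prob}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Limits of Block-Preconditioners with Continuous Isotropic Symbols
for the Phase-Field Crystal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block-preconditioner of Praetorius and Voigt for the Phase Field Crystal (PFC) equation replaces a Schur complement by a function of the Laplacian. We determine how much a better function can gain, for constant mobility and at a stable periodic crystal in two or three dimensions. For every continuous positive function of the correct order, the spectral gaps of the preconditioned operator have a total logarithmic length that is bounded in terms of the crystal alone. As a consequence, GMRES needs at least $c\sqrt{\tau}\log(1/\eps)$ steps for large timestep widths $\tau$ and tolerance $\eps$, for the worst right-hand side on sufficiently large domains with sufficiently fine periodic meshes. Conjugate gradients on the Schur complement attain this order with three shifted Laplace solves per step, whereas the original shifts give the order $\tau^{3/4}$. For families of hexagonal and body-centered cubic crystals near onset we also find the sharp constant. For the same crystals we show that continuity is essential: functions with jumps reduce the exponent $1/2$ to any positive number.
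\end{abstract}

\section{Introduction}
The Phase Field Crystal (PFC) model of Elder and coworkers \cite{Elder2002,Elder2004} represents a solid by a periodic density field that evolves on diffusive time scales. Elasticity is contained in the model, since slowly varying displacements of the periodic pattern cost little energy. These displacements also relax slowly \cite{Heinonen2014}. Simulations of the late stages of crystallization therefore call for large domains and large timestep widths $\tau$.

For finite element discretizations, Praetorius and Voigt \cite{PV} constructed a block-preconditioner that only needs solves with linear combinations of the mass and the stiffness matrix. It builds on work for the Cahn-Hilliard equation \cite{Boyanova2012}, and a related method exists for the amplitude expansion of the model \cite{PSV}. The analysis in \cite{PV} freezes the density at a constant and studies Fourier symbols on an unbounded domain. In the experiments, the iteration numbers hardly depend on the domain size, but they grow with $\tau$. One may hope to remove this growth by other shifts, by more or complex shifts, or by an exact solve with the frozen operator. Each of these changes replaces the Schur complement by another function $s(-\Delta)$.

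A lower bound on the condition number cannot rule out this hope, since a Krylov method may converge quickly on a clustered spectrum. Several related results are known. Lower bounds for matrix-vector algorithms \cite{Derezinski2026} use matrices that are designed to be hard. Negative results for circulant-like preconditioners \cite{Serra2000,Noutsos2004} exclude superlinear clustering or spectral equivalence for multilevel Toeplitz matrices. For second order operators preconditioned by the Laplacian itself, the spectrum is described by the range of the leading coefficient \cite{Nielsen2009,Gergelits2019,Gergelits2020}. In our problem the variable coefficient is of lowest order, and the function $s$ may be tuned to it. Closest in method are the theorems of Bethe-Sommerfeld type \cite{Dahlberg1982,Skriganov1987,Parnovski2010}, which exclude spectral gaps of a fixed periodic operator at high energies. From there we take the idea of comparing eigenvalue counts with lattice point counts away from a resonant set. We need, however, a bound at all energies that is uniform in $s$. We know of no earlier bound of this kind, and of no earlier lower bound on iteration numbers for the PFC equation.

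In this paper, we prove such a bound for the PFC equation with constant mobility, linearized at a stable periodic crystal in two or three dimensions. We call $s$ admissible if it is continuous, positive and asymptotically cubic. Theorem~\ref{thm:gaps} states that the gaps in the preconditioned spectrum have a total logarithmic length bounded independently of $s$ and $\tau$. Thus the classical condition number estimate is sharp, up to a constant, for \emph{every} admissible symbol. Table~\ref{tbl:results} lists the consequences. The lower bounds carry over to GMRES for the finite element block system, once the domain is large and the periodic mesh is fine enough. For hexagonal and body-centered cubic (BCC) crystals of small amplitude, in explicit parameter ranges, we also obtain the best constant. Throughout, the preconditioner is fixed during the iteration and applied exactly, and rounding errors are ignored.

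\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|l}
symbol & condition number & steps$\,/\log(1/\eps)$ & \\ \hline
any admissible symbol & $\geq c\tau$ & $\geq c\tau^{1/2}$ & Theorem \ref{thm:orders}\\
three real shifts, see \eqref{eq:sstar} & $\asymp\tau$ & $\asymp\tau^{1/2}$ & Theorem \ref{thm:orders}\\
the shifts of \cite{PV}, see \eqref{eq:sch} & $\asymp\tau^{3/2}$ & $\asymp\tau^{3/4}$ & Theorem \ref{thm:orders}\\
symbols with jumps, any $\delta>0$ & $\geq c\tau$ & $\leq C_\delta\tau^{\delta}$ & Theorem \ref{thm:jumps}
\end{tabular}
\caption{Worst-case number of conjugate gradient steps for the Schur complement on the whole space, for large $\tau$ and tolerance $\eps\leq1/2$. The last line concerns the crystals of Section~\ref{sec:crystals}.}\label{tbl:results}
\end{table}

Section~\ref{sec:model} defines stable crystals, Section~\ref{sec:discrete} recalls the discretization and Section~\ref{sec:precon} describes the class of preconditioners. In Section~\ref{sec:krylov} the iteration numbers are bounded below in terms of the logarithmic measure of the spectrum, which is estimated in Section~\ref{sec:spectral}. Section~\ref{sec:examples} contains the examples and Section~\ref{sec:conclusion} some open questions.

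\section{Modelling}\label{sec:model}
Let $m\in\{2,3\}$ and $L:=-\Delta$. The PFC equation with constant mobility, called PFC2 in \cite{PV}, reads
\[
\partial_t\psi=-L\big(\psi^3+r\psi+(1-L)^2\psi\big).
\]
Its linearization at $\psi$ is $-LH$, where
\[
H:=(1-L)^2+W,\qquad W:=r+3\psi^2 .
\]
Let $\psi$ be periodic with respect to a lattice $\Lambda\subset\R^m$, with mean $\bar\psi$, and let $\Lambda^*$ be the lattice of all $G$ with $G\cdot\Lambda\subset2\pi\Z$. For $q\in\R^m$ let $X_q$ be the Hilbert space with the orthonormal basis $e_{q+G}=e^{i(q+G)\cdot x}$, $G\in\Lambda^*$. We identify all $X_q$ with $\ell^2(\Lambda^*)$. By the Bloch decomposition \cite[Section XIII.16]{ReedSimon}, the operator $H$ on $L^2(\R^m)$ is the direct integral of its fibres $H_q$ on $X_q$.

\begin{defn}
A \emph{stable crystal} is a smooth, real, non-constant, $\Lambda$-periodic function $\psi$ such that $\psi^3+r\psi+(1-L)^2\psi$ is constant and $H_q$ is positive definite for all $q\notin\Lambda^*$.
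\end{defn}

Examples are constructed in Section~\ref{sec:crystals}. The lowest eigenvalue of $H_q$ is continuous in $q$, so $H_0\geq0$. Differentiation of the equilibrium equation gives the translation modes,
\begin{equation}\label{eq:goldstone}
H_0\,\partial_j\psi=0,\qquad j=1,\dots,m.
\end{equation}
From now on $\psi$ is a stable crystal. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\asymp$ depend only on $\psi$, $r$ and $\Lambda$.

\section{Discrete equations}\label{sec:discrete}
We take the periodic domains $\Omega_N=\R^m/N\Lambda$, a shape-regular family of $\Lambda$-periodic simplicial meshes of size $h$, and the Lagrange finite element spaces $V_h$ of a fixed degree with nodal basis $\{\varphi_i\}$. Let $\mathbf M$ and $\mathbf K$ be the mass and the stiffness matrix and $\mathbf W:=((W\varphi_j,\varphi_i))_{ij}$. The linearly implicit Euler scheme of \cite{Backofen2007,PV} has the chemical potential, the density and its Laplacian as unknowns. At the state $\psi$ its matrix is
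\[
\mathbf A=\begin{bmatrix}
\mathbf M&2\mathbf K-\mathbf M-\mathbf W&\mathbf K\\
\tau\mathbf K&\mathbf M&0\\
0&\mathbf K&\mathbf M
\end{bmatrix}.
\]
For constant mobility, the Rosenbrock scheme of \cite{PV} leads to the same matrix after a scaling of $\tau$ and of the second row. With $\mathbf L:=\mathbf M^{-1}\mathbf K$, the Schur complement for the density is $\mathbf M\mathbf S$, where
\[
\mathbf S:=\mathbf I+\tau\mathbf L\big((\mathbf I-\mathbf L)^2+\mathbf M^{-1}\mathbf W\big).
\]

\section{Preconditioning of the linear systems}\label{sec:precon}
For real functions $g$ and $s$ on $[0,\infty)$ we consider
\begin{equation}\label{eq:P}
\mathbf P=\begin{bmatrix}
\mathbf M&\mathbf Mg(\mathbf L)&0\\
\tau\mathbf K&\mathbf Ms(\mathbf L)+\tau\mathbf Kg(\mathbf L)&0\\
0&\mathbf K&\mathbf M
\end{bmatrix}.
\end{equation}
In $\mathbf A-\lambda\mathbf P$, subtract $\tau\mathbf K\mathbf M^{-1}$ times the first row from the second row, and then the third column times $\mathbf L$ from the second column. This gives
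\begin{equation}\label{eq:det}
\det(\mathbf A-\lambda\mathbf P)=\det\big((1-\lambda)\mathbf M\big)^2\,\det\mathbf M\,\det\big(\mathbf S-\lambda s(\mathbf L)\big).
\end{equation}
Hence the eigenvalues of $s(\mathbf L)^{-1}\mathbf S$ are eigenvalues of $\mathbf A\mathbf P^{-1}$, whatever $g$ is.

\subsection{Admissible symbols}
\begin{defn}
A symbol $s:[0,\infty)\to(0,\infty)$ is \emph{admissible} if it is continuous and $s(t)/t^3$ has a finite positive limit as $t\to\infty$.
\end{defn}

The symbol may depend on $\tau$ and $\psi$ in any way. Every positive rational function of cubic growth is admissible, so there is no limit on the number of solves with matrices $\mathbf M+z\mathbf K$, or on the size of the real or complex shifts $z$. The preconditioner $\mathbf P_{\rm CH}$ recommended in \cite{PV} is of the form \eqref{eq:P} with
\begin{equation}\label{eq:sch}
s_{\rm CH}(t)=(1+\tau^{1/2}t)(1+\tau^{1/4}t)^2 .
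\end{equation}
The variant of \cite{PV} with an exact inner Schur complement is admissible for $\tau<1$. The variant with a diagonal mass matrix is not a function of $\mathbf L$ and is not treated here. We will compare \eqref{eq:sch} with another product of three factors,
\begin{equation}\label{eq:sstar}
s_*(t)=\begin{cases}(1+\tau^{1/3}t)^3,&\tau\leq1,\\ (1+\tau t)(1+t)^2,&\tau\geq1.\end{cases}
\end{equation}

\subsection{The preconditioned operator}
The continuous counterpart of $s(\mathbf L)^{-1}\mathbf S$ is $P^{-1}A$, with the self-adjoint operators
\[
A:=(\tau L)^{-1}+H,\qquad P:=(\tau L)^{-1}s(L).
\]
Let $v:=\|W\|_\infty>0$ and $U:=v-W$, so that $0\leq U\leq 2v$, and put
\[
a(t):=\frac1{\tau t}+(1-t)^2+v,\qquad \beta(t):=\frac{\tau t\,a(t)}{s(t)},\qquad f(t):=\Big(\frac{\tau t}{s(t)}\Big)^{1/2}.
\]
Then $A=a(L)-U$, and the symmetric form of the preconditioned operator is
\[
Q:=P^{-1/2}AP^{-1/2}=\beta(L)-f(L)\,U f(L).
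\]
For admissible $s$, the functions $\beta>0$ and $f$ are continuous on $[0,\infty)$ and tend to limits $\beta_\infty>0$ and $0$. Therefore the fibres $Q_q$ are bounded and norm-continuous in $q$, and $Q_q-\beta_\infty$ is compact. The spectrum of $Q$ on $L^2(\R^m)$ is the compact set $\Sigma=\bigcup_q\sigma(Q_q)$.

\begin{lem}\label{lem:basic}
We have $\frac{c}{1+\tau}\,a(L)\leq A\leq a(L)$. For admissible $s$,
\[
\frac{c}{1+\tau}\inf\beta\leq\min\Sigma\leq\inf\beta,\qquad c\sup\beta\leq\max\Sigma\leq\sup\beta .
\]
\end{lem}
\begin{proof}
The upper bound for $A$ follows from $U\geq0$. Let $t_0=1+\sqrt{3v}$ and $\theta=\min\{1,(4vt_0\tau)^{-1}\}$. Since $H\geq0$, we have $A\geq(\tau L)^{-1}+\theta((1-L)^2-v)$. For $t\geq t_0$ we use $(1-t)^2-v\geq\frac12((1-t)^2+v)$, and for $t\leq t_0$ we use $(2\tau t)^{-1}\geq2\theta v$. This gives $A\geq\frac\theta2a(L)$, and hence $\frac\theta2\beta(L)\leq Q\leq\beta(L)$.

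The mean $\overline W$ of $W$ equals $\langle He_k,e_k\rangle$ for a unit vector $k\notin\Lambda^*$, so $0<\overline W\leq v$. Thus $\langle Qe_k,e_k\rangle$ lies between $(\overline W/v)\beta(|k|^2)$ and $\beta(|k|^2)$ for every $k$, which proves the two remaining bounds.
\end{proof}

In particular $\Sigma\subset(0,\infty)$. The condition number and the logarithmic measure of the spectrum are
\[
\kappa:=\frac{\max\Sigma}{\min\Sigma},\qquad \ell:=\int_\Sigma\frac{d\lambda}{\lambda}\ \leq\ \log\kappa .
\]

\section{Convergence analysis of the Krylov-subspace method}\label{sec:krylov}
Let $\mathbb P_n^1$ be the set of polynomials $p$ of degree at most $n$ with $p(0)=1$. For $0<\eps<1$ we define
\[
E_n:=\inf_{p\in\mathbb P_n^1}\max_{\lambda\in\Sigma}|p(\lambda)|,\qquad n_\eps(s):=\min\{n:E_n\leq\eps\}.
\]
This is the worst-case number of conjugate gradient (CG) steps that reduce the error in the energy norm by the factor $\eps$, for the operator $A$ with preconditioner $P$; compare \cite{Greenbaum1979}. The limit of $E_n^{1/n}$ is the asymptotic convergence factor, which is studied in \cite{PV} for frozen coefficients. We write $\varrho(K):=(\sqrt K-1)/(\sqrt K+1)$.

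\subsection{Closing the gaps}
The following lemma shows that $\Sigma$ is at least as hard as an interval of the same logarithmic measure. It is a polynomial version of a classical idea of Beurling for harmonic measure \cite{Beurling1933}. For distinct positive nodes $\lambda_0,\dots,\lambda_n$ let $l_j:=\prod_{i\neq j}(1-\lambda_j/\lambda_i)^{-1}$. Lagrange interpolation gives
\begin{equation}\label{eq:lagrange}
\sum_{j=0}^n l_j\,p(\lambda_j)=1\qquad\text{for all }p\in\mathbb P_n^1 .
\end{equation}

\begin{lem}\label{lem:close}
For admissible $s$ we have
\begin{equation}\label{eq:steps}
\tfrac12\sqrt{e^{\ell}-1}\,\arcosh(1/\eps)\ \leq\ n_\eps(s)\ \leq\ \big\lceil\tfrac12\sqrt{\kappa}\,\arcosh(1/\eps)\big\rceil .
\end{equation}
If $1<K\leq e^\ell$ and $n\geq1$, there are distinct nodes $\lambda_0,\dots,\lambda_n\in\Sigma\setminus\{\beta_\infty\}$ with $\sum_j|l_j|<\varrho(K)^{-n}$.
\end{lem}
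\begin{proof}
The function $\Phi(\lambda)=\exp\int_{\Sigma\cap(0,\lambda]}dy/y$ is continuous, nondecreasing and constant on every gap, so it maps $\Sigma$ onto $[1,e^\ell]$. Given distinct $y_j\in[1,K]$, choose $\lambda_j\in\Sigma$ with $\Phi(\lambda_j)=y_j$. Then $\log(\lambda_j/\lambda_i)$ has the same sign as $\log(y_j/y_i)$ and at least the same modulus. Hence $|1-\lambda_j/\lambda_i|\geq|1-y_j/y_i|$, and $\sum|l_j|$ is at most the corresponding sum for the nodes $y_j$.

Let the $y_j$ be the $n+1$ extremal points of the Chebyshev polynomial of $[1,K]$. Both this polynomial and the weights alternate in sign on the $y_j$. By \eqref{eq:lagrange}, the sum for these nodes equals $\cosh(n\log\varrho(K))<\varrho(K)^{-n}$. The strict inequality survives a small displacement of the $y_j$ that avoids $\Phi(\beta_\infty)$, which proves the last claim.

With $K=e^\ell$, \eqref{eq:lagrange} gives $E_n\geq1/\cosh(n\log\varrho(e^\ell))$ if $\ell>0$. The Chebyshev polynomial of the convex hull of $\Sigma$ gives $E_n\leq1/\cosh(n\log\varrho(\kappa))$. Now \eqref{eq:steps} follows from
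\begin{equation}\label{eq:rho}
2K^{-1/2}\leq-\log\varrho(K)\leq2(K-1)^{-1/2}. \qedhere
\end{equation}
\end{proof}

\subsection{GMRES for the finite element system}
For a non-normal matrix, the eigenvalues bound only the ideal GMRES residual from below. We obtain a bound for actual residuals by taking eigenvectors from different Bloch fibres.

\begin{thm}\label{thm:gmres}
Let $\tau>0$, let $s$ be admissible, $1<K\leq e^\ell$ and $n\geq1$. There are $h_0>0$ and $N_0$, depending on these data, the crystal and the finite element family, with the following property. For $h\leq h_0$, $N\geq N_0$ and every $g$ there is a real vector $\mathbf b\neq0$ with
\[
\|p(\mathbf A\mathbf P^{-1})\mathbf b\|_2\geq\varrho(K)^n\|\mathbf b\|_2\qquad\text{for all }p\in\mathbb P_n^1 .
\]
\end{thm}

\begin{rem}\label{rem:gmres}
By \eqref{eq:rho}, if $n<\frac12\sqrt{K-1}\log(1/\eps)$, then $n$ steps of right-preconditioned GMRES with initial guess zero, with or without restarts, do not reduce the residual for $\mathbf b$ by the factor $\eps$. The proof also applies if $\psi$ is replaced in $\mathbf W$ by its finite element interpolant.
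\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:gmres}]
On $L^2(\Omega_N)$ let $T=(1+L)^{-1}$, and let $T_h$ be its Galerkin approximation. Both are self-adjoint with spectrum in $[0,1]$. The Aubin-Nitsche estimate gives $\|T-T_h\|\leq Ch^2$. Here $C$ depends on the element family but not on $N$, because interpolation estimates are local and the $H^2$-regularity of $T$ is uniform in $N$ by Fourier series.

Write $\beta(L)=\tilde\beta(T)$ and $f(L)=\tilde f(T)$ with continuous functions on $[0,1]$, where $\tilde\beta(0)=\beta_\infty$ and $\tilde f(0)=0$, and put
\[
Q^h:=\tilde\beta(T_h)-\tilde f(T_h)\,U\tilde f(T_h).
\]
Uniform approximation of $\tilde\beta$ and $\tilde f$ by polynomials shows that $\|Q^h-Q\|\to0$ as $h\to0$, uniformly in $N$. All these operators, and the matrices $\mathbf A$ and $\mathbf P$, commute with the translations by $\Lambda$. They split into fibres with $q\in N^{-1}\Lambda^*$ modulo $\Lambda^*$. On $V_h^\perp$ we have $Q^h=\beta_\infty$. On a fibre of $V_h$ with $q\notin\Lambda^*$, the matrix $f(\mathbf L)$ is invertible, and conjugation by it turns $Q^h$ into $s(\mathbf L)^{-1}\mathbf S$.

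Take the nodes of Lemma~\ref{lem:close}, with $\lambda_j\in\sigma(Q_{q_j})$. For large $N$ choose $q_j'\in N^{-1}\Lambda^*$ with $|q_j'-q_j|=O(1/N)$ such that the $2n+2$ points $\pm q_j'$ are distinct modulo $\Lambda^*$. By self-adjointness and norm continuity, the fibre of $Q^h$ at $q_j'$ has a spectral point $\lambda_j'$, with $\lambda_j'\to\lambda_j$ as $h\to0$ and $N\to\infty$. For $h\leq h_0$ and $N\geq N_0$, the $\lambda_j'$ are thus distinct, different from $\beta_\infty$, and their weights satisfy $\sum|l_j'|<\varrho(K)^{-n}$.

The elimination leading to \eqref{eq:det} holds in each fibre. So $\mathbf A\mathbf P^{-1}$ has an eigenvector for $\lambda_j'$ in the fibre $q_j'$. Its real or imaginary part gives a real unit eigenvector $\mathbf v_j$ in the sum of the fibres $\pm q_j'$. The translations permute the nodal basis, so different fibres are orthogonal in the Euclidean inner product, and the $\mathbf v_j$ are orthonormal. For $\mathbf b=\sum|l_j'|^{1/2}\mathbf v_j$ we have $\|\mathbf b\|_2^2=\sum|l_j'|$. By \eqref{eq:lagrange} and the Cauchy-Schwarz inequality,
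\[
\|p(\mathbf A\mathbf P^{-1})\mathbf b\|_2^2=\sum_j|l_j'|\,|p(\lambda_j')|^2\geq\Big(\sum_j|l_j'|\Big)^{-1}\geq\varrho(K)^{2n}\|\mathbf b\|_2^2. \qedhere
\]
\end{proof}

\section{Spectral analysis of the preconditioned operator}\label{sec:spectral}
We now show that $\ell$ and $\log\kappa$ differ by a bounded amount. In a gap, the number of eigenvalues of $Q_q$ on one side does not depend on $q$. We contradict this by moving one mode $e_q$ across the gap while no other mode $e_{q+G}$ crosses it. Since the symbol is isotropic, the direction of $q$ is at our disposal, and we choose it at random.

\subsection{Spheres and lattice points}
For Borel sets $Y\subset[0,\infty)$ let $|Y|$ be the Lebesgue measure and
\[
\mu(Y):=\int_Y(1+y)^{11/4}\,dy .
\]
The exponent must exceed $8/3$ in Lemma~\ref{lem:sphere} and be less than $3$ in Theorem~\ref{thm:gaps}. A shell $u\leq|G|\leq u+1$ contains at most $C(1+u)^{m-1}$ points of $\Lambda^*$. For $m=2$ we also use the classical estimate of Sierpi\'nski, Landau and van der Corput, see \cite{Kraetzel}: for every planar lattice $\Lambda^*$,
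\begin{equation}\label{eq:count}
\#\{G\in\Lambda^*:|G|\leq u\}=\frac{\pi u^2}{\det\Lambda^*}+O\big((1+u)^{2/3}\big).
\end{equation}

\begin{lem}\label{lem:sphere}
Let $\theta$ be uniformly distributed on the unit sphere of $\R^m$. There is $C_0=C_0(\Lambda)$ such that for all $\rho>0$ and all $Y$ with $\mu(Y)\leq1$,
\[
\sum_{G\in\Lambda^*\setminus\{0\}}\Prob\big(|\rho\theta+G|\in Y\big)\leq C_0(1+\rho^{-1})\,\mu(Y)^{1/2}.
\]
\end{lem}
\begin{proof}
In this proof the constants depend only on $\Lambda$. The sum equals $\int_YD(y)\,dy$, where $D$ is the sum of the densities of the variables $|\rho\theta+G|$. Only those $G\neq0$ with $u_-<|G|<u_+$ contribute to $D(y)$, where $u_\pm=|\rho\pm y|$. Note that $u_+-u_-=2\min(\rho,y)$.

For $m=3$ each density equals $y/(2\rho|G|)$. Summation over shells of width one gives
\[
D(y)\leq C\,\frac y\rho\,(1+\rho+y)\big(1+\min(\rho,y)\big)\leq C(1+\rho^{-1})(1+y)^2,
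\]
and the claim follows.

For $m=2$ each density equals $\frac2\pi\,y\,[(u_+^2-|G|^2)(|G|^2-u_-^2)]^{-1/2}$. The two factors in the bracket add up to $4\rho y$, so
\[
D(y)\leq C\sqrt{y/\rho}\ \sum_{u\in\{u_-,u_+\}}\ \sum_{u_-<|G|<u_+}\big|u^2-|G|^2\big|^{-1/2}.
\]
For an integer $1\leq i\leq2\min(\rho,y)$, there are at most $C(u+i)$ terms with $i<\big||G|-u\big|\leq i+1$, each at most $C(i(u+i))^{-1/2}$. Since $u+i\leq2(\rho+y)$, these terms add up to at most $C\sqrt{\rho y}$. Hence
\begin{equation}\label{eq:D}
D(y)\leq Cy+C\sqrt{y/\rho}\,\big(F(u_-)+F(u_+)\big),\qquad
F(u):=\sum_{\substack{G\neq0\\0<||G|-u|\leq1}}\big|u^2-|G|^2\big|^{-1/2}.
\end{equation}
Let $E$ be a Borel subset of an interval $I\subset[0,\infty)$ of length one, and $R=1+\sup I$. For $0<\delta\leq1$ let $\mathcal N(u,\delta)$ be the number of $G$ with $\big||G|-u\big|\leq\delta$. On $I$ we have $\mathcal N(u,\delta)\leq C(R\delta+R^{2/3})$ by \eqref{eq:count}, and the shell count gives $\int_I\mathcal N(u,\delta)\,du\leq CR\delta$. Thus
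\[
\int_E\mathcal N(u,\delta)\,du\leq CR\delta|E|+C\min\{R^{2/3}|E|,\,R\delta\}.
\]
On $I$ we also have $F(u)\leq CR^{-1/2}\sum_\delta\delta^{-1/2}\mathcal N(u,\delta)$, with $\delta=1,\frac12,\frac14,\dots$ Splitting this sum at $\delta=R^{-1/3}|E|$, we obtain
\begin{equation}\label{eq:F}
\int_EF(u)\,du\leq C\big(R^{1/2}|E|+R^{1/3}|E|^{1/2}\big).
\end{equation}
Put $z_j=|Y\cap[j-1,j)|$ for $j\geq1$, so that $\sum j^{11/4}z_j\leq\mu(Y)$. On $[j-1,j)$ each map $y\mapsto u_\pm$ consists of at most two isometric branches. We apply \eqref{eq:F} to their images, where $R\leq3j(1+\rho)$. With \eqref{eq:D} this gives
\[
\int_YD(y)\,dy\leq C(1+\rho^{-1})^{1/2}\sum_{j\geq1}\big(jz_j+j^{5/6}z_j^{1/2}\big).
\]
By the Cauchy-Schwarz inequality, the last sum is at most $\mu(Y)+(\sum j^{-13/12})^{1/2}\mu(Y)^{1/2}$.
\end{proof}

Let $G_{\min}$ be the minimal distance in $\Lambda^*$. We fix $q_0\in(0,G_{\min}/2]$, depending only on $\Lambda$, such that
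\begin{equation}\label{eq:q0}
\Prob\big(|\rho\theta+G|<q_0\text{ for some }G\neq0\big)\leq\tfrac15\qquad\text{for all }\rho>0 .
\end{equation}
This is possible because the event is empty for $\rho\leq G_{\min}/2$, and Lemma~\ref{lem:sphere} with $Y=[0,q_0)$ applies for larger $\rho$.

\subsection{The total length of the gaps}
Let $\gamma>0$ be the minimum of the lowest eigenvalue of $H_q$ over all $q$ with $\dist(q,\Lambda^*)\geq q_0$, and let $\nu:=2v+4v^2/\gamma$.

\begin{thm}\label{thm:gaps}
Let $\psi$ be a stable crystal in dimension $2$ or $3$. There is $C_1=C_1(\Lambda)$ such that for every $\tau>0$ and every admissible symbol,
\[
0\leq\log\kappa-\ell\leq\Gamma:=C_1\int_0^\infty\frac{\nu\,(1+\rho)^{11/4}}{(1-\rho^2)^2+v}\,d\rho<\infty .
\]
\end{thm}

\begin{rem}
The number $\log\kappa-\ell$ is the total logarithmic length of all gaps of $\Sigma$. The constant $\Gamma$ depends neither on $\tau$ nor on any bound or modulus of continuity for $s$. By \eqref{eq:steps}, the condition number estimate for CG is sharp up to a factor $e^{\Gamma/2}+o(1)$ as $\kappa\to\infty$.
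\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:gaps}]
\emph{Step 1: comparison with diagonal operators.}
Let $\dist(q,\Lambda^*)\geq q_0$, so that $A_q\geq\gamma$. On $X_q$, with $a=a(L)$, the resolvent identity gives
\[
A_q^{-1}=a^{-1}+a^{-1}\big(U+UA_q^{-1}U\big)a^{-1}\leq a^{-1}+\nu a^{-2}.
\]
Hence
\begin{equation}\label{eq:sandwich}
\beta_-(L)\leq Q_q\leq\beta(L),\qquad \beta_-:=\frac{\beta}{1+\nu/a}.
\end{equation}

\emph{Step 2: counting in a gap.}
Fix $\lambda\in(\min\Sigma,\max\Sigma)\setminus\Sigma$. Since $\beta_\infty\in\Sigma$, we have $\lambda\neq\beta_\infty$. We call the component of $\R\setminus\{\lambda\}$ that contains $\beta_\infty$ the inner side, and the other one the outer side. The number of eigenvalues of $Q_q$ on the outer side, with multiplicity, is finite and locally constant in $q$. So it is a constant $n_{\rm out}$, and $n_{\rm out}\geq1$ because $\Sigma$ meets both sides.

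We call a radius $\rho\geq q_0$ \emph{inner} or \emph{outer} if the interval $[\beta_-(\rho^2),\beta(\rho^2)]$ lies on that side. We call it \emph{resonant} if the interval contains $\lambda$. Let $Z=Z_\lambda$ be the set of resonant radii. All large radii are inner. By \eqref{eq:sandwich} and the min-max principle,
\begin{equation}\label{eq:nout}
n_{\rm out}=\#\{G:|q+G|\text{ is outer}\}\qquad\text{if no }|q+G|\text{ lies in }[0,q_0)\cup Z .
\end{equation}

\emph{Step 3: a gap needs many resonant radii.}
Choose $\eps_0=\eps_0(\Lambda)\in(0,1/109]$ with $C_0(1+q_0^{-1})(109\eps_0)^{1/2}\leq\frac15$. We claim that $\mu(Z)>\eps_0$. Suppose that $\mu(Z)\leq\eps_0$.

Assume first that there is no outer radius, and take an inner radius $\rho$. By \eqref{eq:q0} and Lemma~\ref{lem:sphere}, some $q=\rho\theta$ satisfies the condition in \eqref{eq:nout}. This gives $n_{\rm out}=0$, a contradiction.

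Otherwise let $d$ be the distance between the set of inner and the set of outer radii. Their closures are disjoint, since $\beta_-<\beta$ are continuous, and the outer radii form a bounded set. So $d>0$. Any interval with one inner and one outer endpoint contains an interval of resonant radii of length at least $d$, namely the one between a closest pair of points of the two closures in it. In particular $d\leq\mu(Z)\leq1$. Put
\[
Z':=\big\{\rho\geq q_0:\ |Z\cap[\rho-2d,\rho+2d]|\geq d\big\}.
\]
If an inner and an outer radius have distance at most $2d$, then both belong to $Z'$. By Fubini's theorem, $\mu(Z')\leq4(1+2d)^{11/4}\mu(Z)\leq108\mu(Z)$.

Choose an outer radius $\rho_1$ and an inner radius $\rho_2$ with $|\rho_1-\rho_2|\leq2d$. We apply \eqref{eq:q0}, and Lemma~\ref{lem:sphere} with $Y=Z\cup Z'$, to both radii. The four exceptional events have total probability at most $\frac45$. So there is a direction $\theta$ with
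\[
|\rho_i\theta+G|\notin[0,q_0)\cup Z\cup Z'\qquad\text{for }i=1,2\text{ and all }G\neq0 .
\]
Then \eqref{eq:nout} applies to $q=\rho_1\theta$ and to $q=\rho_2\theta$. For $G\neq0$, the radii $|\rho_1\theta+G|$ and $|\rho_2\theta+G|$ differ by at most $2d$, so they are both inner or both outer. For $G=0$ the first is outer and the second is inner. Thus $n_{\rm out}=n_{\rm out}+1$, a contradiction. This proves the claim.

\emph{Step 4: integration over the gaps.}
A fixed radius $\rho$ is resonant for a set of $\lambda$ of logarithmic measure at most $\log(1+\nu/a(\rho^2))\leq\nu/((1-\rho^2)^2+v)$. Step 3 and Fubini's theorem give
\[
\eps_0(\log\kappa-\ell)\leq\int_{(\min\Sigma,\max\Sigma)\setminus\Sigma}\mu(Z_\lambda)\,\frac{d\lambda}\lambda\leq\int_0^\infty\frac{\nu}{(1-\rho^2)^2+v}\,d\mu(\rho).
\]
The theorem follows with $C_1=1/\eps_0$.
\end{proof}

\subsection{Influence of the timestep width}
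It remains to estimate $\kappa$. Choose $t_1>0$ such that the projection $\Pi$ of $X_0$ onto the modes with $|G|^2=t_1$ satisfies $\Pi\psi\neq0$. Let $\alpha$ be the largest eigenvalue of $\Pi H_0\Pi$, and let $\vartheta:=\|\Pi\psi\|^2/\|\psi-\bar\psi\|^2$.

\begin{lem}\label{lem:kappa}
We have $\alpha>0$. For every admissible symbol,
\[
\min\sigma(Q_0)\leq\frac1{\vartheta\,s(t_1)},\qquad\max\sigma(Q_0)\geq\frac{1+\tau t_1\alpha}{s(t_1)},\qquad\text{and so}\qquad\kappa\geq\vartheta(1+\tau t_1\alpha).
\]
\end{lem}
\begin{proof}
If $\alpha=0$, then $H_0\geq0$ implies $H_0e_G=0$ for $|G|^2=t_1$. Then $W$ is constant, and so is $\psi$, which is excluded.

For smooth $u\in X_0$ of mean zero, $\langle Au,u\rangle/\langle Pu,u\rangle$ is a Rayleigh quotient of $Q_0$. By \eqref{eq:goldstone},
\[
\sum_j\langle A\partial_j\psi,\partial_j\psi\rangle=\tau^{-1}\|\psi-\bar\psi\|^2,\qquad
\sum_j\langle P\partial_j\psi,\partial_j\psi\rangle\geq\tau^{-1}s(t_1)\|\Pi\psi\|^2 .
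\]
This gives the first bound. For the second, take an eigenvector of $\Pi H_0\Pi$ for $\alpha$.
\end{proof}

\begin{thm}\label{thm:orders}
Let $\psi$ be a stable crystal in dimension $2$ or $3$, and let $0<\eps\leq\frac12$. There is $\tau_0$, depending only on the crystal, such that the following holds.
\begin{enumerate}
\item[(a)] Every admissible symbol has $e^\ell\geq e^{-\Gamma}\vartheta(1+\tau t_1\alpha)$. For $\tau\geq\tau_0$ we have $n_\eps(s)\geq c\sqrt\tau\log(1/\eps)$.
\item[(b)] The symbol $s_*$ has $\kappa\asymp1+\tau$ and $n_\eps(s_*)\leq C\sqrt{1+\tau}\log(1/\eps)$ for all $\tau>0$.
\item[(c)] The symbol $s_{\rm CH}$ has $\kappa\asymp\tau^{-1/6}+\tau^{3/2}$. Moreover, $n_\eps(s_{\rm CH})\asymp\tau^{3/4}\log(1/\eps)$ for $\tau\geq\tau_0$, and $n_\eps(s_{\rm CH})\asymp\tau^{-1/12}\log(1/\eps)$ for $\tau\leq1/\tau_0$.
\end{enumerate}
The lower bounds on the number of steps also hold for worst-case GMRES applied to $\mathbf A\mathbf P^{-1}$, if $h$ is small and $N$ is large enough, depending on $s$, $\tau$ and $\eps$.
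\end{thm}

\begin{rem}
By (c), the shifts of \cite{PV} also lose robustness as $\tau\to0$. This loss is very slow, and it is caused by wave numbers of order $\tau^{-1/6}$, which a fixed mesh eventually does not resolve.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:orders}]
By Theorem~\ref{thm:gaps}, \eqref{eq:steps} and Remark~\ref{rem:gmres}, it suffices to estimate $\kappa$. Part (a) follows from Lemma~\ref{lem:kappa}. For the other parts we use Lemma~\ref{lem:basic} and
\[
\beta(t)\asymp\frac{1+\tau t+\tau t^3}{s(t)} .
\]
For $s_*$ this gives $\beta\asymp1$, hence $\kappa\leq C(1+\tau)$, and (b) follows.

Let $s=s_{\rm CH}$ and $\tau\geq1$. Then $1+\tau^{1/2}t+\tau t^3\leq s(t)\leq C(1+\tau t+\tau t^3)$, so $c\leq\beta\leq C\tau^{1/2}$. The upper order is attained at $t=\tau^{-1/2}$. Thus $\max\Sigma\asymp\tau^{1/2}$ and $\min\Sigma\geq c/\tau$. Lemma~\ref{lem:kappa} gives $\min\Sigma\leq C/\tau$.

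For $\tau\leq1$ put $y=\tau^{1/3}t$. Then $\beta\asymp(1+y^3)/s$, and $s=(1+\tau^{1/6}y)(1+\tau^{-1/12}y)^2$ lies between $1+y^3$ and $\tau^{-1/6}(1+y)^3$. So $c\tau^{1/6}\leq\beta\leq C$, and these orders are attained at $y=1$ and $y=0$. Hence $\kappa\asymp\tau^{-1/6}$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Hexagonal and BCC crystals}\label{sec:crystals}
We consider the two crystal structures of the experiments in \cite{PV}. Let $\Lambda^*$ be the triangular or the face-centered cubic lattice with minimal distance one. Let $\cS$ be the set of its $6$ or $12$ unit vectors, and $\phi:=\sum_{G\in\cS}e_G$. We fix a parameter $\zeta$ and define $\sigma_*>0$ and $w_*>1$ by
\begin{center}
\begin{tabular}{l|c|c|c}
crystal & range of $\zeta$ & $\sigma_*$ & $w_*$\\ \hline
hexagonal & $5/2<\zeta<5$ & $6\zeta-15$ & $18\zeta$\\
BCC & $15/4<\zeta<15/2$ & $12\zeta-45$ & $24\zeta-18$
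\end{tabular}
\end{center}
The one-mode approximation $\psi\approx\eta(\phi-\zeta)$ is well known \cite{Elder2004,Wu2007}, and the reduction used below is standard for patterns near onset, see for instance \cite{Mielke1997,Doelman2003}. We give the details because we need estimates that are uniform in $q$ and in the amplitude $\eta$. In Sections~\ref{sec:crystals} and \ref{sec:sharp}, constants depend only on the lattice and on $\zeta$.

Let $w:=\sigma_*-6\zeta\phi+3\phi^2$. Counting the pairs in $\cS$ with a given sum yields its Fourier coefficients $\hat w(G)$:
\begin{center}
\begin{tabular}{l|ccccc}
$|G|$ & $0$ & $1$ & $\sqrt2$ & $\sqrt3$ & $2$\\ \hline
hexagonal & $6\zeta+3$ & $6-6\zeta$ & -- & $6$ & $3$\\
BCC & $12\zeta-9$ & $12-6\zeta$ & $12$ & $6$ & $3$
\end{tabular}
\end{center}
For $q\in\R^m$ let $\cS_q:=\{G\in\Lambda^*:|q+G|=1\}$ and $\cW_q:=(\hat w(G-G'))_{G,G'\in\cS_q}$.

\begin{lem}\label{lem:matrices}
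The matrix $\cW_0$ is positive semidefinite with largest eigenvalue $w_*$, and its kernel consists of the vectors $(\xi\cdot G)_{G\in\cS}$. For $q\notin\Lambda^*$, all eigenvalues of $\cW_q$ lie in $(0,w_*)$.
\end{lem}
\begin{proof}
In the hexagonal case $\cW_0$ is circulant. Its eigenvalues for the angular frequencies $0,\pm1,\pm2,3$ are $30-6\zeta$, $0$, $12\zeta-6$ and $18\zeta$. Two lattice points on a unit circle have distance $1$, $\sqrt3$ or $2$, and in each case the center is a lattice point. So for $q\notin\Lambda^*$ the set $\cS_q$ has at most one element, and $0<\hat w(0)<w_*$.

In the BCC case, substitution gives the following eigenvectors of $\cW_0$, written as functions of $G=(G_1,G_2,G_3)$ in cubic axes, up to permutations of the axes:
\begin{center}
\begin{tabular}{l|ccccc}
eigenvector & $1$ & $G_1$ & $G_1G_2$ & $G_1^2-G_2^2$ & $G_1(G_2^2-G_3^2)$\\ \hline
eigenvalue & $90-12\zeta$ & $0$ & $12\zeta-30$ & $24\zeta-18$ & $24\zeta-24$\\
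multiplicity & $1$ & $3$ & $3$ & $2$ & $3$
\end{tabular}
\end{center}
Now let $q\notin\Lambda^*$. We first show that $\cS_q$ lies in a plane. Rescale the lattice to $D_3=\{x\in\Z^3:x_1+x_2+x_3\text{ even}\}$, so that the sphere has radius $\sqrt2$. Suppose that it contains four non-coplanar lattice points, one of which we move to $0$. Its center is then a rational point $z/d$, with $z\in\Z^3$, $d\geq1$, $\gcd(z_1,z_2,z_3,d)=1$ and $|z|^2=2d^2$. Reduction modulo $4$ shows that $d$ is odd, and $d\neq1$ because the center is not in $D_3$.

The lattice points on the sphere satisfy $2x\cdot z=d|x|^2$. So they lie in the sublattice $x\cdot z\equiv0\pmod d$, which has index $d$ in $D_3$ and determinant $2d$. The four points therefore span a tetrahedron of volume at least $d/3$. The largest tetrahedron inscribed in the sphere is regular and has volume $16\sqrt6/27<5/3$. Hence $d=3$, and $z$ is a signed permutation of $(4,1,1)$. For each lattice point $x$ on the sphere, $z-3x$ has squared length $18$ and is congruent to $z$ modulo $3$. So it is a signed permutation of $(4,1,1)$ with the same signs as $z$. There are only three such vectors, a contradiction.

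Thus $\cS_q$ lies on a circle, and in a translate of a sublattice of rank at most two. This sublattice has at most four classes modulo its double. Two points of $\cS_q$ in the same class would have distance at least $2$ and a lattice point as midpoint, which would then be the center. So $\cS_q$ has at most four points, and each has at most two others at distance one. The off-diagonal row sums of the moduli of $\cW_q$ are therefore at most
\[
2\max\{6\zeta-12,\,12\}+12<12\zeta-9=\hat w(0).
\]
By Gershgorin's theorem, the eigenvalues lie in $(0,2\hat w(0))=(0,w_*)$.
\end{proof}

No two hyperplanes through $0$ cover $\cS$. In the hexagonal case $\cS$ spans three lines. In the BCC case it spans six lines, a plane contains at most three of them, and two planes with three lines each share one. By compactness and homogeneity, $\sum_{G\in\cS}(q\cdot G)^2|\xi\cdot G|^2\geq c|q|^2|\xi|^2$. So for small $|q|$ and all $\xi\in\mathbb C^m$,
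\begin{equation}\label{eq:elastic}
\sum_{G\in\cS}\big(1-|q+G|^2\big)^2|\xi\cdot G|^2\geq c|q|^2|\xi|^2 .
\end{equation}

\begin{lem}\label{lem:crystals}
For small $\eta>0$ there are $r=r(\eta)$ and a stable crystal $\psi=\eta(\phi-\zeta)+O(\eta^3)$, where the remainder is bounded in $L^\infty$ and has no modes in $\cS\cup\{0\}$, and $r+3\bar\psi^2=\sigma_*\eta^2+O(\eta^4)$. With $t_1=1$ and $J:=(1-L)^2+\eta^2$ we have
\begin{gather}
v\asymp\eta^2,\qquad\gamma\geq c\eta^2,\qquad\vartheta=1-O(\eta^4),\qquad\alpha=w_*\eta^2+O(\eta^4),\label{eq:data}\\
-C\eta J\leq W\leq w_*\eta^2+C\eta J.\label{eq:Wform}
\end{gather}
Moreover, $\ker H_0$ is spanned by the $\partial_j\psi$, and $H_q\geq c\eta^2\dist(q,\Lambda^*)^2$.
\end{lem}

\begin{rem}
These crystals satisfy $\bar\psi^2>-r/3$. In this regime the frozen analysis of \cite[Lemma 3]{PV} finds no critical timestep width. The ratios $r/\bar\psi^2$ in the experiments of \cite{PV} correspond to $\zeta\approx2.7$ in 2D and $\zeta\approx4.4$ in 3D. We do not claim that the amplitudes used there are small enough for the lemma.
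\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:crystals}]
\emph{Existence.} Put $r=\eta^2\hat r$ and $\psi=\eta u$ with $u=\phi-\zeta+\chi$. Here $\chi$ belongs to the periodic Sobolev space $H^2$, which is an algebra, is real and invariant under the point group, and has no modes in $\cS\cup\{0\}$. Let $\Pi'$ be the projection onto the remaining modes. The point group is transitive on $\cS$, so the equilibrium equation is equivalent to
\[
\chi+\eta^2(1-L)^{-2}\Pi'(\hat ru+u^3)=0,\qquad \hat r+\langle u^3,e_G\rangle=0\quad\text{for one }G\in\cS .
\]
The coefficients of $\phi^2$ and $\phi^3$ at $G$ are $2$ and $15$ in the hexagonal case, and $4$ and $45$ in the BCC case. So for $\eta=0$ the system has the solution $\chi=0$, $\hat r=\sigma_*-3\zeta^2$. Its derivative with respect to $(\chi,\hat r)$ is triangular with identity diagonal. The implicit function theorem gives a solution at distance $O(\eta^2)$, which is smooth by elliptic regularity. Thus $W=\eta^2w+O(\eta^4)$ in $L^\infty$. This proves the claims on $v$, $\vartheta$ and $\alpha$.

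\emph{Form bounds.} Fix $q^*$. For $q$ in a neighbourhood of $q^*$ that does not depend on $\eta$, split $u\in X_q$ into the part $u'$ with $G\in\cS_{q^*}$ and the rest $u''$. Then $\|u''\|\leq C\|(1-L)u\|$, and
\[
\big|\langle Wu,u\rangle-\eta^2\langle\cW_{q^*}u',u'\rangle\big|+\eta^2\|u''\|^2\leq C\big(\eta^2\|u\|\|u''\|+\eta^4\|u\|^2\big)\leq C\eta\langle Ju,u\rangle ,
\]
with $C$ depending on $q^*$. Lemma~\ref{lem:matrices} and a finite covering of $\R^m/\Lambda^*$ give \eqref{eq:Wform}. For $q^*\notin\Lambda^*$ the same estimate gives $H_q\geq(1-L)^2+c\eta^2-C\eta J$. Hence, for each fixed $q_1>0$ and all small $\eta$, we have $H_q\geq c(q_1)\eta^2$ whenever $\dist(q,\Lambda^*)\geq q_1$. In particular $\gamma\geq c\eta^2$.

\emph{Small $q$.} Let $|q|\leq q_1$, with $q_1$ small and independent of $\eta$. The block of $H_q$ on the modes $G\notin\cS$ is bounded below by a positive constant. The Schur complement on $\cS$ has the form
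\[
M(q)=\operatorname{diag}\big((1-|q+G|^2)^2\big)+\eta^2\cW_0+\eta^4B(q),
\]
where $B$ and its first two derivatives in $q$ are bounded uniformly in $\eta$. As $W$ is real and even, $B(q)$ is real symmetric, and $B(-q)$ arises from $B(q)$ by the permutation $G\mapsto-G$.

Let $y'=(\xi\cdot G)_{G\in\cS}$ with real $\xi$. By \eqref{eq:goldstone} we have $M(0)y'=0$, and so $B(0)y'=0$. The function $\langle B(q)y',y'\rangle$ is even in $q$, hence it is $O(|q|^2|y'|^2)$. For real $y=y'+y''$ with $y''\perp\ker\cW_0$ it follows that $|\langle B(q)y,y\rangle|\leq C(|q|^2|y'|^2+|y''|^2)$. We estimate the diagonal part of $M(q)$ below by $\eta^2$ times itself and use \eqref{eq:elastic}. This gives
\[
\langle M(q)y,y\rangle\geq\eta^2\big(c|q|^2|y'|^2+(c-C|q|^2)|y''|^2\big)-C\eta^4\big(|q|^2|y'|^2+|y''|^2\big).
\]
For small $q_1$ and $\eta$, the right-hand side is at least $c\eta^2(|q|^2|y'|^2+|y''|^2)$. The triangular factors in the block factorization of $H_q$ and their inverses are uniformly bounded. Hence $H_q\geq c\eta^2|q|^2$ and $\dim\ker H_0=m$.
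\end{proof}

\subsection{The best admissible symbol near onset}\label{sec:sharp}
For these crystals the gaps disappear in the limit $\eta\to0$, and the lower bound becomes exact.

\begin{thm}\label{thm:sharp}
Let $\psi$ be a crystal of Lemma~\ref{lem:crystals} with $\eta$ small enough, let $\tau>0$ be arbitrary and $\kappa_*:=1+w_*\eta^2\tau$. Every admissible symbol has $e^\ell\geq(1-C\eta)\kappa_*$. The admissible symbol
\[
s_\eta(t)=1+\tau t\big((1-t)^2+w_*\eta^2\big)
\]
has $\kappa\leq(1+C\eta)\kappa_*$. Consequently, as $\eta\to0$ and $\eta^2\tau\to\infty$, uniformly in $0<\eps\leq\frac12$,
\[
\min_{s\ \rm admissible}n_\eps(s)=\big(\tfrac12+o(1)\big)\,\eta\sqrt{w_*\tau}\,\arcosh(1/\eps).
\]
\end{thm}

\begin{rem}
The symbol $s_\eta$ is that of the frozen operator in \cite[Lemma 3]{PV}, with $w_*\eta^2$ in place of $r+3\bar\psi^2$. So in this limit no admissible symbol, however expensive, improves on a cubic polynomial at leading order.
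\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By \eqref{eq:data} we have $\nu=O(\eta^2)$, and so $\Gamma\leq C\nu v^{-1/2}=O(\eta)$. The lower bound now follows from Theorem~\ref{thm:orders}(a) and \eqref{eq:data}.

For $s_\eta$ we have $P=(\tau L)^{-1}+(1-L)^2+w_*\eta^2\geq J$. Thus \eqref{eq:Wform} gives $A\leq(1+C\eta)P$. Since $H\geq0$ and $\kappa_*\geq1$,
\[
\kappa_*A\geq(\tau L)^{-1}+w_*\eta^2L^{-1}+H .
\]
Here $H\geq(1-L)^2-C\eta J$ by \eqref{eq:Wform}, and $\eta^2L^{-1}\geq\eta^2+\eta^2(1-L)\geq\eta^2-\frac12\eta J$. Hence $\kappa_*A\geq(1-C\eta)P$, which proves the bound on $\kappa$. The last claim follows from \eqref{eq:steps}.
\end{proof}

\subsection{Symbols with jumps}
Finally, we show that the square-root law does not follow from the condition number alone, and that continuity cannot be dropped from Theorems~\ref{thm:gaps} and~\ref{thm:orders}(a). The definitions of $Q$, of its spectrum $\Sigma$ on $L^2(\R^m)$ and of $n_\eps$ remain meaningful if an admissible symbol is multiplied by a positive step function.

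\begin{thm}\label{thm:jumps}
Fix a crystal of Lemma~\ref{lem:crystals} and an integer $b\geq2$. For every $\tau\geq2$ there is a symbol $s$, the product of an admissible cubic polynomial and a positive step function with at most $2b$ jumps, such that $\kappa\geq c\tau$ and
\[
n_\eps(s)\leq C\,\tau^{1/(2b)}(\log\tau)^{b-1}\log(1/\eps)\qquad\text{for }0<\eps\leq\tfrac12 .
\]
The constants depend only on the crystal and on $b$.
\end{thm}
\begin{proof}
Let $R=\tau^{1/b}$. For $|1-t|\leq\frac12$ let $\omega(t)$ be the largest integer power of $R$ that does not exceed $1+\tau(1-t)^2$, and let $\omega(t)=1$ otherwise. Then $\omega$ takes values in $\{1,R,\dots,R^{b-1}\}$. We put $s(t)=\tau t\,a(t)\,\omega(t)$, so that $P=a(L)\omega(L)$. For $q$ close enough to $0$, we have $\omega=1$ on all modes of $X_q$. These fibres coincide with those for the admissible symbol $\tau t\,a(t)$, so Lemma~\ref{lem:kappa} gives $\kappa\geq c\tau$. We claim that
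\begin{equation}\label{eq:clusters}
\Sigma\subset[c/\tau,\,CR/\tau]\ \cup\ \bigcup_{j=0}^{b-2}\,[cR^{-j},\,CR^{-j}].
\end{equation}
It suffices to prove this for $\sigma(Q_q)$ with $q\notin\Lambda^*$. We write $a=a(L)$. Since $A\geq a-2v$, a bound $A\geq\delta$ on a subspace implies $A\geq\delta(\delta+2v)^{-1}a$ there.

Let $q_1>0$ be small, depending only on the crystal. For $\dist(q,\Lambda^*)\geq q_1$ we have $ca\leq A_q\leq a$. Thus $c/\omega(L)\leq Q_q\leq1/\omega(L)$, and \eqref{eq:clusters} follows by the min-max principle.

Now let $0<|q|<q_1$. Then $\omega=1$ on the modes $G\notin\cS$, and $\omega\leq1+C\tau|q|^2$ on $\cS$. Lemmas~\ref{lem:basic} and~\ref{lem:crystals} give $A_q\geq c(\tau^{-1}+|q|^2)a$. Hence $c/\tau\leq Q_q\leq1$.

For $\xi\in\mathbb C^m$ let $u_\xi=e^{iq\cdot x}\,\xi\cdot\nabla\psi$. It has no component at $G=0$, and $\langle H_qu_\xi,u_\xi\rangle$ is a nonnegative polynomial in $q$ that vanishes at $0$. Together with \eqref{eq:elastic} this gives
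\begin{equation}\label{eq:acoustic}
\langle Au_\xi,u_\xi\rangle\leq C(\tau^{-1}+|q|^2)|\xi|^2,\qquad
\langle Pu_\xi,u_\xi\rangle\geq cR^{-1}(1+\tau|q|^2)|\xi|^2 .
\end{equation}
Fix $0\leq j\leq b-2$, let $\cS'=\{G\in\cS:\omega(|q+G|^2)>R^j\}$, and put
\[
V:=\operatorname{span}\{e_{q+G}:G\in\cS'\}\ \oplus\ \{u_\xi:\ \xi\cdot G=0\text{ for all }G\in\cS'\}.
\]
The two summands have disjoint sets of modes, so they are $P$-orthogonal. On the first we have $A\leq R^{-j-1}P$. On the second, \eqref{eq:acoustic} gives $A\leq C(R/\tau)P\leq CR^{-j-1}P$. Hence $A\leq CR^{-j-1}P$ on $V$.

On $V^\perp$ we have $P\leq R^ja$. As a subspace of $\ell^2(\Lambda^*)$, the space $V^\perp$ depends only on $\cS'$, so there are finitely many possibilities. It meets $\ker H_0$ only in $0$, because $u_\xi\in V^\perp$ implies $\xi\cdot G=0$ on $\cS'$ and thus $u_\xi\in V$. Since $H_0$ has discrete spectrum, $H_0\geq c$ on $V^\perp$. As forms, $\pm(H_q-H_0)\leq C|q|(H_0+1)$, so $H_q\geq c/2$ on $V^\perp$ if $q_1$ is small. Hence $A\geq ca\geq cR^{-j}P$ on $V^\perp$. By the min-max principle, $Q_q$ has no spectrum in $(CR^{-j-1},cR^{-j})$. This proves \eqref{eq:clusters}.

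To build a residual polynomial, start with a Chebyshev polynomial of degree at most $C\sqrt R$ that is bounded by $\frac12$ on the first interval in \eqref{eq:clusters}. Then treat the intervals $j=b-2,\dots,0$ in turn, with the constants $c<C$ of \eqref{eq:clusters}. If the current polynomial has degree $n$, it is bounded by $(C\tau/c)^n$ on $[0,C]$, since its zeros are real and at least $c/\tau$. Multiply it by $(1-\lambda R^j/C)^{n'}$. This factor is bounded by $1$ on the earlier intervals and by $(1-c/C)^{n'}$ on the new one. Some $n'=O(n\log\tau)$ therefore extends the bound $\frac12$ to the new interval. The final degree is $O(\sqrt R(\log\tau)^{b-1})$, and we raise this polynomial to the power $\lceil\log_2(1/\eps)\rceil$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}
We have determined how far the preconditioner of \cite{PV} can be improved by a change of its symbol, for constant mobility and at a stable periodic crystal. On the whole space, a different choice of the three shifts lowers the worst-case number of CG steps from the order $\tau^{3/4}$ to $\tau^{1/2}$. No admissible symbol has a smaller order, and the lower bound holds for GMRES on the block system in the limit of large domains and fine meshes. For the hexagonal and BCC crystals of Section~\ref{sec:crystals}, a cubic symbol is asymptotically optimal, including the constant. The translation modes of the crystal force a condition number of order at least $\tau$, and continuity and isotropy of the symbol prevent the spectrum from splitting into distant clusters.

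The thresholds $h_0$ and $N_0$ in Theorem~\ref{thm:gmres} are not explicit, so our results make no prediction for a given mesh and domain. They do not cover variable mobility, block structures other than \eqref{eq:P}, or preconditioners that have variable coefficients or change from step to step. The symbols with jumps can be applied by Fourier transforms, but not exactly by a number of shifted solves that is independent of the domain. Their gain rests on separated clusters and may be sensitive to rounding. It would be interesting to know how many shifted solves are needed to imitate them on a domain of given size.

\end{document}
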